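# Through the Gradient Glass: Optimal Convergence Rates in a Rough Loss Landscape

Claude

*Autonomous unpublished manuscript*

## Abstract

Duersch et al. (2024) describe the loss of a ReLU network as a quadratic plus a *gradient glass*, whose squared gradient variations grow as a power $p<2$ of distance. They derive a quasi-Newton step that is optimal for a bound on the expected loss. We determine how far this step can be improved in the isotropic Gaussian limit of their model.

In high dimension, their step with the exact diagonal glass density needs $\Omega(1/\varepsilon)$ gradient evaluations to reach gradient norm $\varepsilon$, with or without Nesterov acceleration. We construct a method that needs only $O(\log(1/\varepsilon))$ evaluations for every $0<p<2$, provided the dimension is at least a constant times $\log(1/\varepsilon)$. Its output also has loss within any fixed tolerance of the global minimum. We then prove that every method needs $\Omega(\log(1/\varepsilon))$ evaluations, in every dimension. No constant depends on the dimension. The optimal convergence rate is therefore linear, although the loss is not approximately quadratic at any small scale.

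## 1 Introduction

We study how many gradient evaluations are needed to find a nearly stationary point of a gradient glass. The answer limits every possible refinement of glass-aware first-order optimization in this model.

Duersch et al. (2024) measure squared gradient changes in a residual network and fit a power law in the perturbation length. They find exponents below the value $p=2$ that a Hessian would give. Their explanation is that each ReLU boundary adds a pseudorandom vector to the gradient when crossed.

To make this model isotropic, take units $\pm\,\mathrm{ReLU}(a^Tx-b)$ with random signs, standard normal $a\in\mathbb R^d$, and uniform offsets $b$. A displacement $z$ crosses a boundary with probability proportional to $|a^Tz|$ and then changes the gradient by $\pm a$. The resulting covariance is proportional to $\mathbb E[aa^T|a^Tz|]$, hence to the case $p=1$ of
$$\Gamma(z)=|z|^pI+p|z|^{p-2}zz^T .$$
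Here $|\cdot|$ is the Euclidean norm. Passing to the Gaussian limit of many units, and allowing any $0<p<2$, we study
$$\mathcal L(x)=g_0^Tx+\tfrac12|x|^2+G(x),\qquad g(x)=\nabla\mathcal L(x), \tag{1}$$
where $G$ is the centered Gaussian field with $G(0)=0$ and
$$\operatorname{Cov}\big(\nabla G(x),\nabla G(y)\big)=\frac{\Gamma(x)+\Gamma(y)-\Gamma(x-y)}{2(d+p)}. \tag{2}$$

This field exists and is continuously differentiable. It is obtained by integrating $e^{i\omega^Tx}-1-i\omega^Tx$ against Gaussian noise with spectral density proportional to $|\omega|^{-d-p-2}$. It obeys the power law $\mathbb E|\nabla G(x)-\nabla G(y)|^2=|x-y|^p$ exactly. Any positive isotropic Hessian and any positive glass density reduce to (1) after rescaling the parameters and the loss. We write $H=p/2$ and fix the initial gradient norm $\gamma=|g_0|>0$.

A scaling calculation suggests that convergence should be slow. For $p=1$, a step of length $r$ changes the gradient by $r$ through the Hessian and by about $\sqrt r$ through the glass, so the glass dominates increasingly as steps shrink. A safe step has length of order $|g|^2$ and lowers the loss by order $|g|^3$. This leads to the familiar $\varepsilon^{-3}$ iteration bound.

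*We show that an exponential improvement is possible, and that it is the best possible.*

**Contributions.** Every reduction in length scale exposes curvature that is independent of what has been observed. Our method uses this new curvature to cancel the gradient left over from larger scales. For every $p<2$, the cancellation outpaces the gradient variations it creates. We prove:

1. a dimension-free lower bound on the gradient variance that survives any set of evaluations,
2. a logarithmic lower bound for all first-order methods,
3. a polynomial lower bound for the glass-modified quasi-Newton step,
4. an explicit floor for the loss, and
5. linear convergence of the gradient, at a loss arbitrarily close to that floor.

Section 2 reviews earlier work and Section 3 states the results. Section 4 describes the algorithm, and Section 5 concludes. Appendix A contains all proofs.

## 2 Related Work

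For objectives with an $H$-Hölder gradient, minimizing a local upper bound reaches gradient norm $\varepsilon$ in $O(\varepsilon^{-1-1/H})$ steps (Yashtini 2016; Cartis, Gould, and Toint 2017). Zhou and Suzuki (2026) show that deterministic methods using only derivatives cannot improve this exponent in the worst case. The gradient of (1) is locally Hölder of every order below $H$, so this theory suggests about $\varepsilon^{-3}$ steps for ReLU glass. Duersch et al. (2024) optimize a single step and do not state a convergence rate.

**Average-Case Rates.** Average-case zero finding has a long history in one dimension (Graf, Novak, and Papageorgiou 1989). For integrated Wiener priors, Novak, Ritter, and Woźniakowski (1995) show that a fixed budget must be of order $\log(1/\varepsilon)$. We claim no novelty for $d=1$, where bisection is available.

In high dimension, Benning and Döring (2026) use Gaussian conditioning in adapted coordinates to show that gradient span methods make predictable progress on isotropic fields. We use the same kind of conditioning. Our Theorem 1 is a form of local nondeterminism (Pitt 1978) with a constant that does not depend on the dimension.

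**Spin Glass Algorithms.** A quadratic well with a random potential is a classical glass model (Fyodorov and Sommers 2007; Auffinger and Zeng 2020). Optimization by orthogonal increments is due to Subag (2021), Montanari (2019), and El Alaoui, Montanari, and Sellke (2021). Our warm-up phase and first probe adapt those methods, together with the iteration of Bolthausen (2014) and its use by Sellke (2024). Montanari and Subag (2023) also use orthogonal increments to reduce the residual of random equations. Our loss floor is an application of the ground-state formula of Chen and Sen (2017) and Jagannath and Tobasco (2017).

These algorithms treat smooth fields. They fix the accuracy before the dimension grows, and they refine their steps as the accuracy improves. The usual route to a linear rate is to enter a strongly convex well, which appears to be hard in spin glasses (Huang and Sellke 2025). Our two additional probes give a linear rate without such a well, at a fixed relative step size. We know of no earlier dimension-free logarithmic bound, upper or lower, for a rough random loss.

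## 3 Derivations

Throughout, $c$ and $C$ are positive constants that may change from line to line. They may depend on $p$, $\gamma$, and other parameters fixed in a statement, but never on $d$, $\varepsilon$, or the number of steps. Algorithms know $p$ and $g_0$. Probabilities include the randomness of $G$.

Both lower bounds rest on the fact that earlier evaluations cannot predict the gradient at an isolated point.

**Theorem 1 (Variance at Isolated Points).** *Suppose the loss and gradient have been evaluated at adaptively chosen points $x_0=0,x_1,\dots,x_{t-1}$. For the next point $x_t$, set*
$$\lambda_t=\Big(\sum_{s<t}|x_t-x_s|^{-1}\Big)^{-1}, \tag{3}$$
*with $\lambda_t=0$ for a repeated point. Given the past, $g(x_t)$ is Gaussian with covariance at least $c\lambda_t^pI/d$. Consequently, if $\lambda_t>0$ and $A$ is a set of diameter at most $r$ determined by the past, then*
$$\mathbb P\big(g(x_t)\in A\mid\text{past}\big)\le\big(Cr/\lambda_t^H\big)^d. \tag{4}$$

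A small gradient can therefore only be found close to earlier evaluations. The next result turns this into a charge for a constant fraction of the length scales that an algorithm passes through.

**Theorem 2 (Lower Bound for All Methods).** *There are $c,\varepsilon_0>0$ such that the following holds for all $d\ge1$ and $\varepsilon\le\varepsilon_0$. Any randomized algorithm that makes at most $c\log(1/\varepsilon)$ evaluations of $(\mathcal L,g)$ returns a point with $|g(x)|\le\varepsilon$ with probability at most $\varepsilon^{cd}$.*

**Quasi-Newton Steps.** Given a Hessian diagonal $h$ and a diagonal glass density $\rho$, the closed-form step in Theorem 5 of Duersch et al. (2024), without its stabilizing constants, is
$$\delta(\bar g)=\arg\min_\delta\sum_i\Big(\bar g_i\delta_i+\tfrac12h_i\delta_i^2+\sqrt{\tfrac{2\rho_i}{3\pi}}\,|\delta_i|^{3/2}\Big). \tag{5}$$
For (1) with $p=1$, the model values are $h_i=1$ and $\rho_i=2/(d+1)$. Starting from $x_0=\mu_0=\bar g_{-1}=0$, the accelerated iteration is
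$$\bar g_t=\beta\bar g_{t-1}+(1-\beta)g(x_t),\qquad x_{t+1}=\mu_t+\omega\,\delta(\bar g_t),\qquad \mu_{t+1}=\mu_t+\varphi\,\delta(\bar g_t). \tag{6}$$
Their Theorem 6 selects $\varphi=1-\beta$ and $\omega=1$. No fixed choice converges linearly.

**Theorem 3 (Lower Bound for Modified Quasi-Newton).** *Let $p=1$. Fix $\beta\in[0,1)$, $\varphi,\omega\in(0,1]$, and $B>0$, and suppose $0<h_i\le B$ and $0\le\rho_i\le B/d$. If $d\ge CT^2$, then with probability at least $1-4T^2e^{-d}$, iteration (6) satisfies*
$$|g(x_t)|\ge c/T\quad\text{and}\quad|g(\mu_t)|\ge c/T\qquad\text{for all }t\le T.$$

**Attaining the Limit.** A small gradient is of little use if it occurs at a high loss, so we also locate the global minimum. Define
$$\psi(q)=\tfrac12(2q)^H,\qquad\sigma(q)^2=\psi'(q)=H(2q)^{H-1}. \tag{7}$$
Informally, $\sigma(q)$ is the size of the random curvature seen after averaging over a sphere of radius $\sqrt q$. It diverges as $q\to0$.

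**Theorem 4 (Floor of the Glass Loss).** *The equations*
$$\chi\sigma(q_*)=1,\qquad\frac1\chi+\chi HR^{p-2}=1,\qquad R^2-q_*=\chi^2\big(\gamma^2+R^p-\psi(q_*)\big) \tag{8}$$
*have a solution with $1<\chi<2$ and $R^2>2q_*>0$. Fix one, and put*
$$E_*=\frac{R^2}2-\frac{R^2-q_*}\chi-\int_0^{q_*}\sigma(q)\,dq. \tag{9}$$
*For each $\eta>0$ and all $d\ge C$, we have $\min\mathcal L\ge E_*-\eta$ with probability at least $1-e^{-d/C}$.*

Our main result approaches this floor while matching Theorem 2.

**Theorem 5 (Linear Convergence in a Gradient Glass).** *For each $0<p<2$, $\gamma>0$, and $\eta>0$, there is a constant $C$ with the following property. Let $\varepsilon\le1/2$ and $d\ge C\log(1/\varepsilon)$. With suitable hyperparameters, Algorithm 1 makes at most $C\log(1/\varepsilon)$ gradient evaluations and, with probability at least $1-e^{-d/C}$, returns a point $x$ with*
$$|g(x)|\le\varepsilon\qquad\text{and}\qquad\mathcal L(x)\le E_*+\eta/2\le\min\mathcal L+\eta .$$

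Thus the complexity is $\Theta(\log(1/\varepsilon))$ throughout $e^{-d/C}\le\varepsilon\le\varepsilon_0$. It also follows that $\min\mathcal L\to E_*$ in probability as $d\to\infty$.

## 4 Methods

The algorithm maintains a center $x_t$, a squared radius $q_t$, and a subspace $S$ containing $g_0$, all query points, and all recorded vectors. Let $S_t$ be this subspace at the start of round $t$. The remaining candidates for the output form the sphere
$$\Sigma_t=\{x_t+\sqrt{q_t}\,u:\ u\perp S_t,\ |u|=1\}.$$

**Radius Schedule.** Set $q_0=R^2$. For a warm-up length $N$, let
$$q_{t+1}=\begin{cases}q_*+\chi^2\big(\psi(q_t)-\psi(q_*)\big),&t<N,\\(1-\Delta)\,q_t,&t\ge N,\end{cases}\qquad\Delta=1-\frac{q_N}{q_{N-1}}. \tag{10}$$
Since $\psi$ is increasing and strictly concave with $\chi^2\psi'(q_*)=1$, the first recursion decreases strictly to $q_*$. Hence $q_N\to q_*$ and $\Delta\to0$ as $N\to\infty$. Write $\sigma_t=\sigma(q_t)$ and
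$$a_t^2=q_t-q_{t+1},\qquad n_t^2=\psi(q_{t-1})-\psi(q_t),\qquad s_t^2=\sigma_t^2-\sigma_{t-1}^2, \tag{11}$$
with $n_0^2=R^p-\psi(R^2)$. By (8) and (10), $a_0^2=\chi^2(\gamma^2+n_0^2)$, and $a_t=\chi n_t$ for $1\le t<N$.

**Probes and Readings.** A *fresh direction* is a unit vector in $S^\perp$, chosen by a fixed rule and then added to $S$. A *stencil* $\nu$ is a finitely supported signed measure. Gradient evaluations on its support give $\nabla G[\nu]=\int\nabla G\,d\nu$, because the quadratic part of (1) is known.

A *cloud* $\mathcal C(x,q)$ is the uniform probability measure on the $2K$ points $x\pm\sqrt q\,u_i$. Each occurrence of this symbol uses $K$ new fresh directions $u_i$. In round $t$, $D_w\nu$ denotes a central difference: translate $\nu$ by $\tau\sqrt{q_t}\,w$, subtract the opposite translate, and divide by $2\tau\sqrt{q_t}$.

The algorithm keeps only two kinds of records.

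- $\mathrm{Probe}(\nu)$ records the projection $Z$ of $\nabla G[\nu]$ onto $S^\perp$, adds $Z$ to $S$, and returns $Z/|Z|$.
- $\mathrm{Read}(\nu)$ records all of $\nabla G[\nu]$ and adds it to $S$.

Let $b_t$ be the projection onto $S_t$ of the conditional mean of $g(x)$ given the records at the start of round $t$, for $x\in\Sigma_t$. The proof shows that it does not depend on $x$. It is computed from (2) by linear regression.

> **Algorithm 1: Nested Sphere Descent**
>
> **Input:** $g_0$ and the gradient function. **Hyperparameters:** $\vartheta,N,\tau,K,T$.
>
> Set $x_0=0$ and $S=\operatorname{span}(g_0)$. For $t=0,\dots,T-1$:
>
> 1. If $t=0$, set $e_1=\mathrm{Probe}(\nu_1)$ with $\nu_1=\mathcal C(0,q_0)$, and set $\delta_0=-\chi(g_0+n_0e_1)$.
> 2. If $t\ge1$, set $e_1=\mathrm{Probe}(\nu_1)$ with $\nu_1=\mathcal C(x_t,q_t)-\mathcal C(x_{t-1},q_{t-1})$.
> 3. If $1\le t<N$, set $\delta_t=-a_te_1$.
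> 4. If $t\ge N$:
>    - When $t=N$, let $w_N$ be a fresh direction.
>    - Let $P_t$ be the part of $b_t$ orthogonal to $\delta_{t-1}$ and $w_t$. Set $w_t'=P_t/|P_t|$, or take a fresh direction if $P_t=0$.
>    - Set $e_2=\mathrm{Probe}(\nu_2)$ with $\nu_2=D_{w_t}\mathcal C(x_t,q_t)$.
>    - Set $e_3=\mathrm{Probe}(\nu_3)$ with $\nu_3=D_{w_t'}\big(\mathcal C(x_t,q_t)-\mathcal C(x_{t-1},q_{t-1})\big)$.
>    - Set $e'=\sqrt H\,e_2+\sqrt{1-H}\,e_3$.
>    - Set $\delta_t=-a_t(\cos\vartheta\,e_1+\sin\vartheta\,e')$ and $w_{t+1}=\sin\vartheta\,e_1-\cos\vartheta\,e'$.
> 5. Call $\mathrm{Read}(\mathcal C(x_t,q_t))$ and set $x_{t+1}=x_t+\delta_t$.
>
> **Output:** $x_T+\sqrt{q_T}\,u$ for a fresh direction $u$.

**Roles of the Probes.** Moving against $e_1$ lowers the loss. Moving against $e_2$ cancels part of the gradient created in the previous round. The third probe measures how the averaged Hessian changed when the radius shrank, applied to the older gradient $P_t$. This change is new information even if the same direction was probed before, so moving against $e_3$ reduces $P_t$ in every round. Readings keep errors made at large scales from persisting at small ones.

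## 5 Summary

Finding an $\varepsilon$-stationary point of a high-dimensional gradient glass takes $\Theta(\log(1/\varepsilon))$ evaluations for every exponent $0<p<2$. For ReLU glass, the modified quasi-Newton step is exponentially slower than this, and no first-order method improves on Algorithm 1 by more than a constant factor.

These results concern exact gradients in the isotropic Gaussian limit. A finite network has a smallest glass scale, below which the model does not apply. The linear rate is for the gradient norm, and its constant depends on the loss tolerance $\eta$. We have not optimized the constants or tested the method in training.

Theorem 3 covers the update with a diagonal density of the correct order. It does not cover the step limits or running estimates in Alice, the implementation of Duersch et al., whose Rademacher probes measure a density of order $d^{-1/2}$ in this model.

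## Appendix A: Proofs

**Gaussian Facts.** We use three facts throughout.

First, suppose finitely many linear functionals of $G$ are observed, each chosen from the earlier observations. By induction, the conditional law of $G$ is given by the usual Gaussian regression formulas, with the realized functionals treated as fixed.

Second, let $\operatorname{osc}(x,r)=\sup_{|z|\le r}|\nabla G(x+z)-\nabla G(x)|$. By (2), for fixed $x$ this has the law of $r^H\operatorname{osc}(0,1)$. On a product of unit balls, the process $(z,u)\mapsto u^T\nabla G(z)$ has canonical metric at most $Cd^{-1/2}(|z-z'|^H+|u-u'|)$. Dudley's entropy bound and Gaussian concentration give
$$\mathbb E\operatorname{osc}(x,r)\le Cr^H,\qquad\mathbb P\big(\operatorname{osc}(x,r)>(C+s)r^H\big)\le e^{-cs^2d}. \tag{12}$$
In particular, with probability at least $1-e^{-d}$,
$$\operatorname{osc}(0,2^i)\le C(1+i)2^{iH}\quad\text{for all integers }i\ge0. \tag{13}$$

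Third, let $k(x,y)=\frac12(|x|^p+|y|^p-|x-y|^p)$, the covariance of fractional Brownian motion. If $u\perp y$, then
$$\operatorname{Cov}\big(G(x),u^T\nabla G(y)\big)=\frac{u^Tx\;k(x,y)}{d+p}. \tag{14}$$
Indeed, both sides vanish at $x=0$, and their gradients agree by (2).

### Proof of Theorem 1

Assume $\lambda_t>0$ and fix a unit vector $u$. The conditional variance of $u^Tg(x_t)$ equals $\operatorname{Var}(\Lambda G)$, where $\Lambda f$ is $u^T\nabla f(x_t)$ minus a linear combination of values and first derivatives of $f$ at $x_0,\dots,x_{t-1}$. Since $G$ and $\nabla G$ vanish at $x_0=0$, we may adjust the coefficients there so that $\Lambda$ annihilates affine functions.

We have $\nabla_x\nabla_y^T|x-y|^{p+2}=-(p+2)\Gamma(x-y)$. Thus the covariance of $G$ is $|x-y|^{p+2}/(2(p+2)(d+p))$ with its first-order Taylor polynomial at the origin removed in each variable. Also, for some $c_p>0$,
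$$|z|^{p+2}=c_p\int_0^\infty\ell^{p+1}\Big(e^{-|z|^2/2\ell^2}-1+\frac{|z|^2}{2\ell^2}\Big)d\ell,$$
and this identity may be differentiated twice under the integral. Applying $\Lambda$ in both variables removes every term that is affine in either variable. Hence
$$\operatorname{Var}(\Lambda G)\ge\frac cd\int_0^\infty\ell^{p+1}\|\Lambda\|_\ell^2\,d\ell,$$
where $\|\Lambda\|_\ell$ is the norm of $\Lambda$ on the reproducing kernel Hilbert space of $e^{-|x-y|^2/2\ell^2}$.

Fix $\ell\le\lambda_t$ and use coordinates $y=(x-x_t)/\ell$. The earlier points then satisfy $\sum_s|y_s|^{-1}\le1$. Expanding the kernel in powers shows that $e^{-|y|^2/2}\sum_j\langle A_j,y^{\otimes j}\rangle$ has squared norm at most $\sum_jj!\,\|A_j\|_F^2$. Take
$$f(y)=e^{-|y|^2/2}\,(u^Ty)\prod_{s<t}\Big(1-\frac{y_s^Ty}{|y_s|^2}\Big)^2.$$
This function and its gradient vanish at every earlier point, so $\Lambda f=1/\ell$.

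Expanding the product bounds $\|A_{j+1}\|_F$ by the $j$th elementary symmetric polynomial in the numbers $|y_s|^{-1}$, each taken twice. This is at most $2^j/j!$. Therefore
$$\|f\|^2\le\sum_j(j+1)4^j/j!=5e^4,\qquad\text{so}\qquad\|\Lambda\|_\ell^2\ge\frac1{5e^4\ell^2}.$$
Integrating over $\ell\le\lambda_t$ gives the covariance bound.

The conditional density is therefore at most $(Cd/\lambda_t^p)^{d/2}$. A set of diameter $r$ has volume at most $(Cr/\sqrt d)^d$, which proves (4). ∎

### Proof of Theorem 2

Fix the algorithm's random seed. List $x_0=0$, the queries, and the output as $x_0,\dots,x_T$, repeating points so that $T$ is deterministic. Let $J$ be the largest integer with $2^{-2JH}\ge\varepsilon$. Consider the $J$ scales $r_j=2^{-j}$ for $J<j\le2J$. We may assume that $J$ is large and that $T/J$ is a sufficiently small constant.

*Successful outputs are bounded.* By (12), except with probability $e^{-Jd}$, we have $\operatorname{osc}(0,2^{i+1})\le2^{i-1}$ for all $i\ge J$. Then $|g(x)|>\varepsilon$ whenever $|x|\ge2^J$.

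*Most scales are regular.* For fixed $x$, put $X(x)=\sum_jr_j^{-H}\operatorname{osc}(x,2r_j)$, so $\mathbb EX(x)\le CJ$. This is the supremum of the Gaussian sums
$$\sum_jr_j^{-H}u_j^T\big(\nabla G(x+z_j)-\nabla G(x)\big),\qquad|u_j|\le1,\quad|z_j|\le2r_j.$$
The map $\Gamma$ is homogeneous of degree $p$. On the unit ball it is Hölder of order $\min(p,1)$ in operator norm, uniformly in $d$. By (2), terms $i$ and $j$ therefore have covariance at most $Cd^{-1}2^{-|i-j|\min(H,1-H)}$ in absolute value. Each sum has variance at most $CJ/d$, and so
$$\mathbb P\big(X(x)>(C+s)J\big)\le e^{-cs^2Jd}.$$

The ball of radius $2^J$ has a $4^{-J}$-net of at most $(3\cdot8^J)^d$ points. Except with probability $e^{-Jd}$, we thus have $X\le CJ$ on this net. If $x'$ is the net point nearest to $x_T$, then $\operatorname{osc}(x_T,r_j)\le2\operatorname{osc}(x',2r_j)$.

Suppose these events hold and $|g(x_T)|\le\varepsilon$. Then, for a constant $B$, at least $3J/4$ scales satisfy $|g|\le Br_j^H$ throughout the ball of radius $r_j$ about $x_T$. Call these scales regular.

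*Most scales contain few queries.* Set
$$W_j=\sum_{s:\,|x_s-x_T|>r_j}\frac{r_j}{|x_s-x_T|}.$$
Summing a geometric series for each $s$ gives $\sum_jW_j\le2T$. If $T\le J/16$, at least $J/2$ scales are regular and have $W_j\le1/2$.

For such a scale, let $t$ be the first index with $|x_t-x_T|\le r_j$. We have $t\ge1$ because $Br_j^H<\gamma$. Every $s<t$ contributes to $W_j$, so $|x_s-x_T|\ge2r_j$ and $|x_s-x_t|\ge|x_s-x_T|/2$. It follows that $\lambda_t^{-1}\le2W_j/r_j$. Hence
$$|g(x_t)|/B\le r_j^H\le\lambda_t^H.$$

*One query accounts for few scales.* Put $Y_t=\log^+(c\lambda_t^H/|g(x_t)|)$, with $Y_t=0$ if $\lambda_t=0$. For a given $t$, the last display holds for at most $C(1+Y_t)$ scales. Success therefore forces $J/2\le C(T+\sum_tY_t)$, and thus $\sum_tY_t\ge c'J$.

With the constant in $Y_t$ small enough, (4) gives $\mathbb P(Y_t>y\mid\text{past})\le e^{-dy}$. Thus $\mathbb E[e^{dY_t/2}\mid\text{past}]\le2$, and
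$$\mathbb P\Big(\sum_tY_t\ge c'J\Big)\le2^Te^{-c'Jd/2}.$$
When $T/J$ is small, the total success probability is at most $e^{-cJd}$. Since $J$ is of order $\log(1/\varepsilon)$, this proves the theorem. ∎

### Proof of Theorem 3

The minimizer in (5) satisfies
$$-\bar g_i=h_i\delta_i+\sqrt{3\rho_i/2\pi}\,\operatorname{sign}(\delta_i)|\delta_i|^{1/2}.$$
The signed square roots of two numbers $a,b$ differ by at most $\sqrt{2|a-b|}$. Together with $\|z\|_1\le\sqrt d\,|z|$, this shows that $\delta=\delta(\bar g)$ and $\delta'=\delta(\bar g')$ obey
$$|\bar g-\bar g'|\le C|\delta-\delta'|+Cd^{-1/4}|\delta-\delta'|^{1/2}. \tag{15}$$

Let $\lambda=\kappa/T^2$ for a small constant $\kappa$. Call time $t\le T$ *separated* if both $x_t$ and $\mu_t$ are farther than $T\lambda$ from each of $x_0,\dots,x_{t-1}$. The quantity (3) is then at least $\lambda$ for both points. Time $1$ is separated, by (15) with $\bar g=(1-\beta)g_0$ and $\bar g'=0$.

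Suppose time $t$ is separated, condition on the gradients before $g(x_t)$, and fix $s\le t$. By (6) and (15), the values of $g(x_t)$ that put $x_{t+1}$ within $T\lambda$ of $x_s$ form a set of diameter at most
$$C\big(T\lambda+d^{-1/4}\sqrt{T\lambda}\big)=C\big(\sqrt\kappa+(T^2/d)^{1/4}\big)\sqrt\lambda .$$
The same holds for $\mu_{t+1}$. When $\kappa$ and $T^2/d$ are small, (4) bounds the probability of each set by $e^{-d}$. So all times up to $T$ are separated, except with probability $2T^2e^{-d}$.

At a separated time, (4) also bounds the probability of each of the events $|g(x_t)|\le c\sqrt\lambda$ and $|g(\mu_t)|\le c\sqrt\lambda$ by $e^{-d}$. A union bound finishes the proof. ∎

### Proof of Theorem 4

*Solving the equations.* For $y\ge1$, set $\chi=1+y^{H-1}$, $2q_*=(H\chi^2)^{1/(1-H)}$, and $R^2=2q_*y$. The first two equations in (8) then hold, and the third becomes
$$H\big(y-\tfrac12\big)=\gamma^2(2q_*)^{-H}+y^H-\tfrac12 .$$
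The left side is smaller at $y=1$ and larger as $y\to\infty$. Hence there is a solution with $y>1$.

*One sphere.* We use the following consequence of Jagannath and Tobasco (2017, Theorem 1.3 and equation (1.2.3)). Let $\xi$ be a polynomial with nonnegative coefficients and no terms of degree below two. Let $Y$ be the centered Gaussian field on the unit sphere of $\mathbb R^d$ with covariance $\xi(x^Ty)/d$, and let $z$ be a vector of fixed length. For every continuous, nonnegative, nonincreasing, concave $\phi$ on $[0,1]$,
$$\limsup_{d\to\infty}\mathbb E\max_{|x|=1}\big(Y(x)+z^Tx\big)\le\frac12\Big[|z|^2\phi(0)+\int_0^1\Big(\xi''\phi+\frac1\phi\Big)\Big]. \tag{16}$$

This bound extends to power series with $\xi'(1)<\infty$. Indeed, since $1-s^j\le j(1-s)$ on $[-1,1]$, Sudakov–Fernique comparison with a linear field bounds the expected maximum of the terms above degree $n$ by $\xi_{>n}'(1)^{1/2}$. That quantity tends to zero.

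Fix $Q>0$. By isotropy and (14), the field $G(\sqrt Q\,x)$ on the unit sphere has covariance $\xi(x^Ty)/(d+p)$ up to an additive constant, where
$$\xi'(s)=Q\big[Q^H-\psi(Q-Qs)\big].$$
The constant does not affect the expected maximum. The Taylor coefficients of $\xi'$ are nonnegative, and $\xi'(1)<\infty$. The degree-one part of the field is an independent Gaussian linear function. It combines with $\sqrt Q\,g_0$ to give a vector $z$ with $|z|^2\to Q\gamma^2+\xi'(0)$ in mean.

Let $\kappa(q)=\min(\chi,1/\sigma(q))$, which is nondecreasing and concave. Apply (16) to the negative of the field with $\phi(s)=\kappa(Q-Qs)/Q$. This gives $\liminf_d\mathbb E\min_{|x|^2=Q}\mathcal L\ge V(Q)$, where
$$2V(Q)=Q-\big(\gamma^2+Q^H-\psi(Q)\big)\kappa(Q)-\int_0^Q\Big(\sigma^2\kappa+\frac1\kappa\Big)dq.$$

*All spheres.* Both $Q^H-\psi(Q)$ and $\kappa(Q)$ are nonnegative and nondecreasing. For $Q<q_*$ we therefore have
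$$2V'(Q)\le1-2\sigma(Q)\le1-2/\chi<0.$$
For $Q>q_*$ we have $2V'(Q)=1-1/\chi-\chi HQ^{H-1}$, which is increasing and vanishes at $R^2$. Thus $V$ is minimized at $R^2$, and substituting (8) gives $V(R^2)=E_*$.

On the event (13), the minimum of $\mathcal L$ lies in a ball of constant radius, on which $\mathcal L$ is $C$-Lipschitz. It therefore suffices to check a finite set of radii that does not depend on $d$. On each such sphere the field has variance $O(1/d)$, so Gaussian concentration completes the proof. ∎

### Proof of Theorem 5

We track the conditional mean $\bar{\mathcal L}$ of the loss given the records. Put $U_t=\sigma_t\sqrt{q_t}$, which is proportional to $q_t^{H/2}$. The goal is to keep the gradient on $\Sigma_t$ of order $U_t$.

For fixed $\vartheta$ and $N$, we write $o(1)$ for an error that can be made smaller than any prescribed tolerance, outside an event of probability $e^{-cd}$ per round. This is done by taking $\tau$ small, then $K$ large, and then $\dim S/d$ small. The errors in a single round will be uniform in $t$, because each stencil in the rounds $t\ge N$ has a fixed shape up to scale and isometry.

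**Step 1: Geometry and symmetry.** By construction, $\delta_t$ and $w_{t+1}$ are orthogonal to each other, to $x_t$, and to every point queried through round $t$. For $t\ge1$, they are also orthogonal to $S_t$, $w_t$, and $w_t'$, whenever these vectors are defined. Since $|\delta_t|=a_t$, we have $|x_t|^2+q_t=R^2$, and $\Sigma_{t+1}\subset\Sigma_t$ for $t\ge1$.

Let $O$ be an orthogonal map that fixes the current $S$ pointwise. It preserves the law of $\mathcal L$, fixes all query points, commutes with the projections used in the records, and fixes their observed values. The regression formula therefore gives $\bar{\mathcal L}\circ O=\bar{\mathcal L}$. Consequently, at the start of round $t$ there are scalars $f_t,m_t$ and a vector $b_t\in S_t$ such that
$$\bar{\mathcal L}(x)=f_t,\qquad\nabla\bar{\mathcal L}(x)=b_t+m_t(x-x_t)\qquad\text{for all }x\in\Sigma_t. \tag{17}$$

**Step 2: Each probe is independent of the past.** For stencils, write
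$$k_\nu(x)=\int k(x,y)\,d\nu(y),\qquad\langle\nu,\nu'\rangle=\int k_\nu\,d\nu',\qquad\|\nu\|^2=\langle\nu,\nu\rangle.$$
Suppose $\nu$ is orthogonal to all earlier stencils in this inner product. Differentiating (14) shows that the record $Z$ of $\mathrm{Probe}(\nu)$ is uncorrelated with all earlier records. It also shows that the coordinates of $Z$ in $S^\perp$ are independent, with variance $\|\nu\|^2/(d+p)$. By (14) again, observing $Z$ adds to $\bar{\mathcal L}$ the function
$$\frac{Z^Tx\;k_\nu(x)}{\|\nu\|^2}=\zeta\,(e^Tx)\frac{k_\nu(x)}{\|\nu\|},\qquad e=\frac Z{|Z|},\quad\zeta=\frac{|Z|}{\|\nu\|}=1+o(1). \tag{18}$$

We now verify this orthogonality for $t\ge1$. Put $\Phi_\nu(x)=-\frac12\int|x-y|^pd\nu(y)$. The stencils $\nu_i$ have total mass zero, so $k_{\nu_i}=\Phi_{\nu_i}-\Phi_{\nu_i}(0)$. It suffices to show that $\Phi_{\nu_i}$ vanishes at the origin and at every previously queried point.

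- Let $y$ be the origin or a query from an earlier round. Then $y-x_{t-1}$ is orthogonal to $\delta_{t-1}$ and to the new cloud directions. Every atom of both clouds in $\nu_1$ has squared distance $|y-x_{t-1}|^2+q_{t-1}$ from $y$. Thus $\Phi_{\nu_1}(y)=0$.
- By reflection, $\Phi_{\nu_2}$ vanishes on $w_t^\perp$. This hyperplane contains the origin, all previous queries, and $\Sigma_{t+1}$.
- Since $w_t'\perp\delta_{t-1}$, the first argument applies to both translates in $\nu_3$, so $\Phi_{\nu_3}(y)=0$. By reflection, $\Phi_{\nu_3}$ also vanishes on $x_t+(w_t')^\perp$. This hyperplane contains the supports of $\nu_1$ and $\nu_2$, as well as $\Sigma_{t+1}$.

**Step 3: Effect of the probes.** If $x-z$ is orthogonal to the directions of a cloud $\mathcal C(z,q)$, then
$$\Phi_{\mathcal C}(x)=-\tfrac12\big(|x-z|^2+q\big)^H,\qquad\nabla\Phi_{\mathcal C}(x)=-H\big(|x-z|^2+q\big)^{H-1}(x-z).$$
For $t\ge1$ and $x\in\Sigma_{t+1}$, we have $|x-x_t|^2=q_t$ and $|x-x_{t-1}|^2=q_{t-1}$. This gives the first two columns below.

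| | $k_\nu(x)$ | $\nabla k_\nu(x)$ | $\lVert\nu\rVert^2$ |
|---|---|---|---|
| $\nu_1$ | $n_t^2$ | $\sigma_{t-1}^2\delta_{t-1}-s_t^2(x-x_t)$ | $(1+o(1))\,n_t^2$ |
| $\nu_2$ | $0$ | $(1+o(1))\,\sigma_t^2w_t$ | $(1+o(1))\,\sigma_t^2$ |
| $\nu_3$ | $0$ | $(1+o(1))\,s_t^2w_t'$ | $(1+o(1))\,s_t^2$ |

For the last column, use $\|\nu\|^2=-\frac12\iint|y-y'|^pd\nu\,d\nu$. Apart from a fraction $1/K$ of the pairs, the squared distance between untranslated atoms is $2q_t$ within the smaller cloud. It is $2q_{t-1}$ within the larger cloud and between the two clouds. As $K\to\infty$, the three squared norms therefore tend to $n_t^2$, $F(q_t)$, and $F(q_t)-F(q_{t-1})$, where
$$F(q)=\frac{(2q+4\tau^2q_t)^H-(2q)^H}{4\tau^2q_t}\longrightarrow\sigma(q)^2\quad\text{as }\tau\to0.$$

**Step 4: Readings change the state only slightly.** Let $\mathcal C_t$ be the cloud read in round $t$, and let $\mathcal C_{-1}=0$. We reveal the reading in two parts.

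First reveal its projection onto $S^\perp$, and add that vector to $S$. Let $\tilde\nu$ be the component of $\mathcal C_t$ orthogonal to all earlier stencils. For each earlier stencil $\nu$, the projection of $\nabla G[\nu]$ onto $S^\perp$ is already known to be zero. This observation is therefore the same as $\mathrm{Probe}(\tilde\nu)$, and (18) applies. There is no update if $\|\tilde\nu\|=0$. On $\Sigma_{t+1}$ the factor $e^Tx$ vanishes, so the value of $\bar{\mathcal L}$ is unchanged, and its gradient changes by $\zeta e\,k_{\tilde\nu}(x)/\|\tilde\nu\|$.

To bound this change, let $\mathcal C'=\mathcal C(x_t,q_t)$ be an auxiliary cloud that is never queried. Its atoms have the same distances to the origin and to all queries as any $x\in\Sigma_{t+1}$. Hence
$$k_{\tilde\nu}(x)=\langle\tilde\nu,\mathcal C'\rangle=\langle\tilde\nu,\ \mathcal C'-\nu_1-\mathcal C_{t-1}\rangle.$$
The last stencil is a sum of at most two differences of clouds with a common center and radius. By the pair count in Step 3, each difference has squared norm $O(q_t^H/K)$. The gradient therefore changes by $o(1)U_t$.

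Next reveal the projection of the reading onto $S$. Fix $x=x_{t+1}+\sqrt{q_{t+1}}\,u\in\Sigma_{t+1}$. The change in $\nabla\bar{\mathcal L}(x)$ is a centered Gaussian vector, and by Step 1 it lies in $S+\mathbb Ru$. Its covariance is at most the conditional covariance of $\nabla G(x)$. Since $\nabla G[\mathcal C_{t-1}]$ is known, that covariance is at most
$$\operatorname{Cov}\big(\nabla G(x)-\nabla G[\mathcal C_{t-1}]\big)\preceq CU_t^2I/d, \tag{19}$$
by (2). As $\dim S/d$ is small, the change is again $o(1)U_t$. The change in $\bar{\mathcal L}(x)$ is a centered Gaussian of variance at most $\operatorname{Var}G(x)\le C/d$, so it is $o(1)$.

**Step 5: The recursion.** For $t\ge1$, write $\delta_t=-\sum_i\alpha_ie_i$ and $\chi_t=\alpha_1/n_t$. During warm-up, $\alpha_2=\alpha_3=0$ and $\chi_t=\chi$. On $\Sigma_{t+1}$ we have $e_i^Tx=-\alpha_i$. Add the updates (18) to (17), using the table and Step 4. Splitting $x-x_t=\delta_t+(x-x_{t+1})$ gives
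$$\begin{aligned}
m_{t+1}&=m_t+\chi_ts_t^2+o(1)\sigma_t,\\
b_{t+1}&=b_t+n_te_1-\chi_t\sigma_{t-1}^2\delta_{t-1}+m_{t+1}\delta_t-\alpha_2\sigma_tw_t-\alpha_3s_tw_t'+o(1)U_t,\\
f_{t+1}&=f_t-\alpha_1n_t+o(1).
\end{aligned} \tag{20}$$

In round $0$, for $x\in\Sigma_1$, the cloud formulas give $k_{\nu_1}(x)=n_0^2$ and $\nabla k_{\nu_1}(x)=(HR^{p-2}-\sigma_0^2)x$. Also $\|\nu_1\|=n_0+o(1)$. By (8), the mean gradient on $\Sigma_1$ is, up to $o(1)$,
$$g_0+x+n_0e_1-\chi(HR^{p-2}-\sigma_0^2)x=-\delta_0/\chi+(1/\chi+\chi\sigma_0^2)\,x.$$
The mean loss is $R^2/2-a_0^2/\chi+o(1)$. Induction using (20) and $n_te_1=-\delta_t/\chi$ now gives, for $1\le t\le N$ and up to errors $o(1)$,
$$m_t=\frac1\chi+\chi\sigma_{t-1}^2,\qquad b_t=\chi\sigma_{t-1}^2\delta_{t-1},\qquad f_t=\frac{R^2}2-\frac{R^2-q_t}\chi. \tag{21}$$

**Step 6: The old gradient contracts.** Choose $\vartheta\in(0,\pi/2)$ with $\sin\vartheta\le(1-\sqrt H)/2$. Require the $o(1)$ errors in (20) and (21) to be at most $\Delta^2$. Let $o_N$ denote a quantity that tends to zero as $N\to\infty$, uniformly in $t\ge N$. The implied constants in this step do not depend on $N$. For $t\ge N$, (7) and (11) give
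$$\sigma_ta_t=\sqrt\Delta\,U_t,\qquad n_t=(1+O(\Delta))\sqrt\Delta\,U_t,$$
$$s_t^2=(1+O(\Delta))(1-H)\Delta\,\sigma_t^2,\qquad U_{t+1}^2=(1-\Delta)^HU_t^2.$$

In particular, $\chi_t\sigma_t=(1+O(\Delta))\cos\vartheta$. The first line of (20) becomes
$$m_{t+1}-m_t=(2\cos\vartheta+O(\Delta))(\sigma_{t+1}-\sigma_t).$$
By (21) and $\chi\sigma(q_*)=1$, we have $m_N=(2+o_N)\sigma_N$. Summing, and using $\sigma_N\le\sigma_t$, we obtain
$$|m_t/\sigma_t-2\cos\vartheta|\le2(1-\cos\vartheta)+o_N\le2\sin^2\vartheta+o_N. \tag{22}$$

Put $v_t=\delta_t/a_t$ and $r_t=b_t-\chi_t\sigma_{t-1}^2\delta_{t-1}$. The part of $r_t$ orthogonal to $v_{t-1}$ and $w_t$ is $P_t$. Since $e_1=-\cos\vartheta\,v_t+\sin\vartheta\,w_{t+1}$, the second line of (20) reads
$$\begin{aligned}
r_{t+1}={}&\big[r_t-\alpha_2\sigma_tw_t-\alpha_3s_tw_t'\big]+n_t\sin\vartheta\;w_{t+1}\\
&+\big[(m_{t+1}-\chi_{t+1}\sigma_t^2)a_t-n_t\cos\vartheta\big]v_t+O(\Delta^2)U_t.
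\end{aligned}$$
The first bracket is orthogonal to $v_t$ and $w_{t+1}$, so it equals $P_{t+1}$ up to $O(\Delta^2)U_t$. Reading off the other two components and using (22), we find for $t>N$ that
$$w_t^Tr_t=(\sin\vartheta+o_N)\sqrt\Delta\,U_t,\qquad|v_{t-1}^Tr_t|\le(2\sin^2\vartheta+o_N)\sqrt\Delta\,U_t. \tag{23}$$
The two corrections have sizes
$$\alpha_2\sigma_t=\sqrt H\sin\vartheta\,\sqrt\Delta\,U_t,\qquad\alpha_3s_t=(1+O(\Delta))(1-H)\sin\vartheta\;\Delta\,U_t. \tag{24}$$

Let $M=(1-H)\sin\vartheta/H$. We claim that, for large $N$, $|P_t|\le MU_t$ for all $t>N$. By (21), $|r_N|=O(\sqrt\Delta)U_N$, so the claim holds at $t=N+1$.

Suppose it holds at $t$. The first bracket has squared norm
$$\big(|P_t|-\alpha_3s_t\big)^2+\big(w_t^Tr_t-\alpha_2\sigma_t\big)^2+\big(v_{t-1}^Tr_t\big)^2.$$
For large $N$ we have $\alpha_3s_t\le MU_t/2$, so the first term is at most $(MU_t-\alpha_3s_t)^2$. Substituting (23) and (24) gives
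$$\begin{aligned}
\frac{|P_{t+1}|^2}{U_{t+1}^2}&\le M^2+\Delta\Big[HM^2-2M(1-H)\sin\vartheta+(1-\sqrt H)^2\sin^2\vartheta+4\sin^4\vartheta+o_N\Big]\\
&=M^2+\Delta\sin^2\vartheta\Big[-\frac{(1-H)^2}H+(1-\sqrt H)^2+4\sin^2\vartheta+o_N\Big].
\end{aligned}$$
We have $(1-H)^2/H\ge4(1-\sqrt H)^2$ and $4\sin^2\vartheta\le(1-\sqrt H)^2$. The last bracket is thus at most $-2(1-\sqrt H)^2+o_N$. Because $p<2$, it is negative for large $N$, which proves the claim.

Together with (22) and (23), the claim gives $|\nabla\bar{\mathcal L}|\le CU_T$ on $\Sigma_T$. By (19), the gradient at the output $x$ has conditional covariance at most $CU_T^2I/d$. Except with probability $e^{-cd}$, we conclude that
$$|g(x)|\le CU_T\le C(1-\Delta)^{H(T-N)/2}. \tag{25}$$

**Step 7: Loss and cost.** For any fixed $t_1>N$, (20) and (21) give
$$f_{t_1}=\frac{R^2}2-\frac{R^2-q_N}\chi-(1+O(\Delta))\cos\vartheta\sum_{t=N}^{t_1-1}\sigma_t(q_t-q_{t+1})+o(1).$$
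The sum equals $(1+O(\Delta))\int_{q_{t_1}}^{q_N}\sigma$. Choose, in this order, $\vartheta$ small, $N$ large, $t_1$ large, and the error tolerance small. Comparison with (9) then gives $f_{t_1}\le E_*+\eta/6$.

Take $T\ge t_1$, and choose $y\in\Sigma_{t_1}$ by a fixed rule. Its loss has conditional variance at most $C/d$, so $\mathcal L(y)\le f_{t_1}+\eta/6$ except with probability $e^{-cd}$. The output $x$ also lies in $\Sigma_{t_1}$, so $|x-y|\le2\sqrt{q_{t_1}}$. On the event (13), $\mathcal L$ is Lipschitz on the ball of radius $R$, with a constant depending only on $p$ and $\gamma$. For $t_1$ large enough, it follows that $\mathcal L(x)\le E_*+\eta/2$. Theorem 4 supplies the comparison with $\min\mathcal L$.

All hyperparameters except $T$ now depend only on $p$, $\gamma$, and $\eta$. By (25), $T=O(\log(1/\varepsilon))$ rounds suffice. Each round uses at most $18K$ gradient evaluations and adds at most $6K+6$ dimensions to $S$. The condition $d\ge C\log(1/\varepsilon)$ therefore keeps $\dim S/d$ as small as required. The total failure probability is at most $CTe^{-cd}$, which is at most $e^{-d/C}$ after enlarging $C$. ∎
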